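\documentclass[12pt]{amsart}
\usepackage{amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Hypercontractivity of free and graph products]{The optimal hypercontractive constants for free and graph products of finite groups in the range $p\le 2\le q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Gamma$ be a free product, or more generally a graph product, of nontrivial finite groups $G_v$, with the word length given by the generating set $\bigcup_v G_v$. For $1<p\le 2\le q<\infty$ with $p<q$, we prove that the optimal hypercontractive constant of its Poisson semigroup is
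\[
r_{p,q}(\Gamma)=\inf_v\,\sigma_{p,q}(1/|G_v|),
\]
where $\sigma_{p,q}(\lambda)$ is the constant of the $\lambda$-biased Bernoulli variable, recently determined by Cao, Fan, Han, Qiu and Wang. In particular, in this range the modular group $\Z_2*\Z_3$ has the same constants as $\Z_3$. In the same range we find all self-adjoint critical extremizers for graph products of finitely many copies of $\Z_2$ and $\Z_3$ with at least one factor $\Z_3$.

The proof rests on a tensorization principle: a form of hypercontractivity with operator coefficients passes from arbitrary discrete groups to their graph products, with no loss in the constant. When $q$ and $p/(p-1)$ are even integers, this form is equivalent to the usual one. For these exponents it follows that the constant of a graph product of {\it arbitrary} discrete groups, with arbitrary subadditive lengths, is the infimum of the constants of the factors.
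\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main results}
Given a discrete group $G$, let $u_g$ be the left translation by $g$ on $\ell^2(G)$. Let $\C[G]$ be the linear span of these unitaries and $\LL G$ the von Neumann algebra that they generate. We equip $\LL G$ with the trace $\tau(u_g)=\mathbf 1_{g=e}$ and the norms $\|x\|_p=\tau(|x|^p)^{1/p}$. For abelian $G$ these are the usual $L^p$-norms on the dual group. By a {\it length} we mean any function $\ell:G\to[0,\infty)$ with $\ell(e)=0$ and $\ell(gh)\le\ell(g)+\ell(h)$. The associated Poisson semigroup is
\[
T_r:\ \sum_g x_gu_g\longmapsto\sum_g r^{\ell(g)}x_gu_g,\qquad 0<r\le 1.
\]

Let $1<p<q<\infty$, and write $p^*=p/(p-1)$. The optimal hypercontractive constant $r_{p,q}(G)=r_{p,q}(G,\ell)$ is the largest number in $[0,1]$ such that
\[
\|T_rx\|_q\le\|x\|_p\quad\text{for all $0<r\le r_{p,q}(G)$ and all $x\in\C[G]$.}
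\]
For the standard word lengths, this constant takes the Gaussian value $\sqrt{(p-1)/(q-1)}$ in the following cases, among others.
\begin{itemize}
\item $\Z_2$, $\Z$, and $\Z_n$ with $n\ge4$: by Bonami \cite{Bon70}, Weissler \cite{Wei80} and Yao \cite{Yao26a} respectively.
\item Free products of copies of $\Z_2$: by Junge, Palazuelos, Parcet, Perrin and Ricard \cite{JPPPR15}, building on the matrix model of Biane \cite{Bia97}.
\item Free groups, with $p=2$ and $q\ge4$: by Ricard and Xu \cite{RX16}. The case of large even $q$ is in the memoir of Junge, Palazuelos, Parcet and Perrin \cite{JPPP17}.
\end{itemize}

The group $\Z_3$ is an exception. Let $X_\lambda$ take the values $1-\lambda$ and $-\lambda$ with probabilities $\lambda$ and $1-\lambda$, and let $\sigma_{p,q}(\lambda)$ be the largest $r$ such that
\begin{equation}\label{eq:sigma}
\|1+r\rho X_\lambda\|_q\le\|1+\rho X_\lambda\|_p\quad\text{for all }\rho\in\mathbb R.
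\end{equation}
By convexity, \eqref{eq:sigma} then holds for all $0\le r\le\sigma_{p,q}(\lambda)$. Following work of Oleszkiewicz \cite{Ole03} and Wolff \cite{Wol07}, the constants $\sigma_{p,q}(\lambda)$ and $r_{p,q}(\Z_3)=\sigma_{p,q}(1/3)$ were determined by Cao, Fan, Han, Qiu and Wang \cite[Theorems 1.2 and 1.6]{CFHQW}. In particular,
\begin{equation}\label{eq:Z3}
r_{p,q}(\Z_3)=\frac{(1+2s)(1-t)}{(1+2t)(1-s)}<\sqrt{\frac{p-1}{q-1}}=\sigma_{p,q}(1/2),
\end{equation}
where $(s,t)$ is the only solution in $(0,1)^2$ of
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&\frac{1}{1+2s}\Big(\frac{1+2s^p}{3}\Big)^{1/p}=\frac{1}{1+2t}\Big(\frac{1+2t^q}{3}\Big)^{1/q},\\
&\frac{(1-s)(1-s^{p-1})}{1+2s^p}=\frac{(1-t)(1-t^{q-1})}{1+2t^q}.
\end{aligned}
\right.
\end{equation}

Inequalities on small groups matter because they pass to products. For direct products of abelian groups this follows from Minkowski's inequality \cite{Bon70}. That argument is not available for free products, and the noncommutative results listed above use models or estimates designed for the group at hand. Nor can \eqref{eq:Z3} be reached by integrating a logarithmic Sobolev inequality, which gives a fixed power of $(p-1)/(q-1)$. Our purpose is to transfer exact constants from the factors to the product.

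Let $\mathcal G$ be a simple graph with vertex set $V$, and attach to each $v\in V$ a group $G_v$ with a length $\ell_v$. The {\it graph product} $\Gamma$ is the quotient of the free product of the $G_v$ in which $G_v$ and $G_w$ commute whenever $v$ and $w$ are adjacent \cite{Gre90}. A graph without edges gives the free product, and a complete graph gives the direct sum. We always equip $\Gamma$ with the length
\begin{equation}\label{eq:length}
\ell(\gamma)=\inf\Big\{\sum_{j=1}^n\ell_{v_j}(a_j):\ \gamma=a_1\cdots a_n,\ a_j\in G_{v_j}\Big\}.
\end{equation}
If every $\ell_v$ is the {\it discrete length} $\mathbf 1_{g\ne e}$, this is the word length for the generating set $\bigcup_vG_v$, and we denote it by $|\gamma|$.

\begin{theorem}\label{thm:finite}
Let $1<p\le2\le q<\infty$ with $p<q$. Let $\Gamma$ be a graph product of nontrivial finite groups $G_v$, with the word length $|\cdot|$. Then
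\[
r_{p,q}(\Gamma)=\inf_{v\in V}\sigma_{p,q}(1/|G_v|).
\]
Moreover, if $0<r\le r_{p,q}(\Gamma)$, then every Fourier multiplier $u_\gamma\mapsto m(\gamma)u_\gamma$ with $|m(\gamma)|\le r^{|\gamma|}$ is a contraction from $L^p(\LL\Gamma)$ to $L^q(\LL\Gamma)$.
\end{theorem}

\begin{corollary}\label{cor:modular}
Let $1<p\le2\le q<\infty$ with $p<q$. Let $\Gamma$ be a graph product of copies of $\Z_2$ and $\Z_3$ with at least one factor $\Z_3$, for instance $\mathrm{PSL}_2(\Z)=\Z_2*\Z_3$ or $\Z_3*\cdots*\Z_3$. For the word length $|\cdot|$, the constant $r_{p,q}(\Gamma)$ is given by \eqref{eq:Z3} and \eqref{eq:system}. In particular, for $q>2$,
\[
r_{2,q}(\mathrm{PSL}_2(\Z))=\sqrt{2(4^{1/q}-1)/(4-4^{1/q})}.
\]
\end{corollary}

For even exponents we need no assumption on the factors.

\begin{theorem}\label{thm:even}
Let $p<q$, and suppose that $p^*$ and $q$ are even integers. Let $\Gamma$ be a graph product of arbitrary discrete groups $G_v$ with arbitrary lengths $\ell_v$. Then
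\[
r_{p,q}(\Gamma,\ell)=\inf_{v\in V}r_{p,q}(G_v,\ell_v).
\]
\end{theorem}

Thus $r_{2,q}(G*H)=\min\{r_{2,q}(G),r_{2,q}(H)\}$ for all $G$, $H$ and $q=4,6,8,\dots$. For example, the even cases of the free group results of \cite{JPPP17,RX16} follow from Weissler's theorem on the circle.

A main observation of \cite{CFHQW} is that $\Z_3$ has nonconstant {\it critical extremizers}, that is, nonzero elements with $\|T_rx\|_q=\|x\|_p$ at $r=r_{p,q}$. One of them is $1+\rho_0(u_g+u_g^*)$, where $g$ is a generator, $\rho_0=(1-s)/(1+2s)$, and $s$ comes from \eqref{eq:system}. In a graph product, the self-adjoint critical extremizers are governed by the cliques of the graph.

\begin{theorem}\label{thm:extremizers}
Let $p$, $q$ and $\Gamma$ be as in Corollary~\ref{cor:modular}, and assume that the graph is finite. Fix a generator $g_v$ of each $G_v$. The self-adjoint critical extremizers in $L^p(\LL\Gamma)$ are exactly the elements
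\[
c\prod_{v\in C}\big(1+\rho_0(\omega_vu_{g_v}+\overline{\omega_v}\,u_{g_v}^*)\big),
\]
where $c\in\mathbb R\setminus\{0\}$, $\omega_v^3=1$, and $C$ is a possibly empty set of pairwise adjacent vertices with $G_v=\Z_3$.
\end{theorem}

For these exponents, the modular group therefore has exactly three nonconstant self-adjoint critical extremizers, up to scalars.

\begin{remark*}
We do not determine $r_{p,q}(\Gamma)$ when $p<q<2$ or $2<p<q$. There the infimum in Theorem~\ref{thm:finite} is still an upper bound, but the statement about multipliers fails already for $\Z_2$. Indeed, a second order expansion at the constant function shows that the multiplier $(1,ir)$ can be contractive only if $r^2\le\min\{p-1,1/(q-1)\}$. We also make no claim about arbitrary factors at exponents other than those of Theorem~\ref{thm:even}.
\end{remark*}

\subsection{A tensorization principle}
Throughout, $(M,\tau)$ denotes a von Neumann algebra with a normal faithful tracial state. We write an element of $M\otimes\C[G]$ as a finite sum $x=\sum_gx_g\otimes u_g$, and we compute its norms with the product trace.

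\begin{definition*}
A function $\varphi:G\to[0,1]$ is {\it $(p,q)$-admissible} if, for every $(M,\tau)$ and all $x,y\in M\otimes\C[G]$,
\begin{equation}\label{eq:admissible}
\sum_{g\in G}\varphi(g)\,\|x_g\|_p\,\|y_g\|_{q^*}\le\|x\|_p\,\|y\|_{q^*}.
\end{equation}
\end{definition*}

Taking $M=\C$ and using duality, we see that if $\varphi$ is admissible, then every multiplier with $|m|\le\varphi$ is a contraction from $L^p$ to $L^q$.

\begin{theorem}\label{thm:tensor}
Let $1<p,q<\infty$ and $0<r\le1$. Let $\Gamma$ be a graph product of arbitrary discrete groups $G_v$ with lengths $\ell_v$. If every $r^{\ell_v}$ is $(p,q)$-admissible on $G_v$, then $r^{\ell}$ is $(p,q)$-admissible on $\Gamma$.
\end{theorem}

For finite groups, admissibility comes from a $k$-point version of Hanner's inequality. For $k\ge2$, let $\xi_k$ take the value $\sqrt{k-1}$ with probability $1/k$ and the value $-1/\sqrt{k-1}$ otherwise. It is a multiple of $X_{1/k}$ with mean $0$ and variance $1$.

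\begin{theorem}\label{thm:hanner}
Let $G$ be a group of finite order $k\ge2$, let $x\in M\otimes\C[G]$, and let $1<p<\infty$. Put
\[
a=\|x_e\|_p,\qquad b=\Big(\sum_{g\ne e}\|x_g\|_p^2\Big)^{1/2}.
\]
If $p\ge2$, then
\begin{align}
\|x\|_p&\le\|a+b\xi_k\|_p&&\text{when }b\le\sqrt{k-1}\,a,\label{eq:hanner}\\
\|x\|_p&\le k^{1/2-1/p}\sqrt{a^2+b^2}&&\text{in all cases.}\label{eq:hanner2}
\end{align}
If $p\le2$, both inequalities hold in the reverse direction, under the same conditions.
\end{theorem}

For $k=2$, \eqref{eq:hanner} is the noncommutative Hanner inequality. For Schatten classes it is due to Ball, Carlen and Lieb \cite{BCL94} when $p\le4/3$ or $p\ge4$, and to Hein\"avaara \cite{Hei25} in general. For general $k$, the closest result is Fang's theorem \cite[Proposition B.1]{Fan26}. It states that for $p\le2\le q$ the Schatten $p\to q$ norm of a depolarizing channel is attained on two-valued vectors of the same shape, and is multiplicative under tensoring with any linear map. In a tensor product a single map acts on all blocks. In a free product different cosets carry different multipliers, so we need an inequality in terms of the norms of the coefficients.

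Hypercontractive inequalities with matrix coefficients were introduced by Ben-Aroya, Regev and de Wolf \cite{BRW08} for $\Z_2^n$, and extended to larger alphabets by Arunachalam and Doriguello \cite{AD21}. Yao \cite{Yao26b} uses group gradings to obtain sharp quantum logarithmic Sobolev inequalities.

\subsection{Hecke algebras and parafermions}
The results also apply to some algebras other than group algebras.

\begin{corollary}\label{cor:algebras}
Let $1<p\le2\le q<\infty$ with $p<q$, and let $0<r\le1$.
\begin{enumerate}
\item Let $W$ be a right-angled Coxeter group with generators $s_v$. Consider its Hecke algebra with integer parameters $t_v\ge1$, standard basis $(h_w)_{w\in W}$, and trace $\tau(h_w)=\mathbf 1_{w=e}$. The map $h_w\mapsto r^{|w|}h_w$ is a contraction from $L^p$ to $L^q$ if and only if $r\le\inf_v\sigma_{p,q}(1/(t_v+1))$.
\item Let $k\ge2$, and let $z_1,\dots,z_n\in M$ be unitaries that commute up to scalars and satisfy $z_j^k=1$. Assume that $z^a=z_1^{a_1}\cdots z_n^{a_n}$ has trace zero for every $a\in\Z_k^n\setminus\{0\}$. The map $z^a\mapsto r^{\#\{j:\,a_j\ne0\}}z^a$ is a contraction from $L^p$ to $L^q$ on the span of the $z^a$ if and only if $r\le\sigma_{p,q}(1/k)$.
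\end{enumerate}
\end{corollary}

For $k=2$, the second statement is the fermionic hypercontractivity of Carlen and Lieb \cite{CL93}, with the mixed signs of \cite{Bia97}, in our range of exponents.

\subsection{Outline of the proof of Theorem~\ref{thm:finite}}
There are two independent steps.

\textbf{One finite factor.} We expand $\|x\|_p^p$ to second order, as in \cite{BCL94,RX16}. The base point is a multiple of $x_e$ whose norm is the smaller value of $a+b\xi_k$. The second derivative is the quadratic form of a power of a self-adjoint operator on $L^2$. H\"older's inequality controls the integer powers of this operator, and interpolation controls the others. With this base point, every estimate is an equality for the two-valued function.

\textbf{Removing a vertex.} The kernel of the retraction $\Gamma\to G_v$ is again a graph product of copies of the vertex groups. It may have more vertices than $\Gamma$. However, a word loses all its letters from $G_v$ when it is rewritten in the kernel. We apply \eqref{eq:admissible} on $G_v$, with coefficients in $M\mathbin{\overline\otimes}\LL\Gamma$, and argue by induction on the number of letters.

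{\flushleft\bf Organization of the paper.} Section~\ref{S:prelim} collects standard facts. The two steps are carried out in Sections~\ref{S:hanner} and~\ref{S:tensor}. Section~\ref{S:main} contains the proofs of Theorems~\ref{thm:finite} and~\ref{thm:even} and of the corollaries. Section~\ref{S:extremizers} treats the extremizers.

\section{Preliminaries}\label{S:prelim}

\subsection{Noncommutative $L^p$-spaces}
We use H\"older's inequality, duality, and the strict convexity of $L^p(M)$ for $1<p<\infty$; see \cite{PX03}. We also use the following facts.

\begin{enumerate}
\item[(F1)] Given $x\in M$ and $c\ge0$, there is $z\in M$ with $\|z\|_{p^*}=c$ and $\tau(z^*x)=c\|x\|_p$. If $x=u|x|\ne0$, take a multiple of $u|x|^{p-1}$.
\item[(F2)] A trace-preserving $*$-homomorphism between $*$-subalgebras of tracial von Neumann algebras preserves all $L^p$-norms, since it preserves the moments of $x^*x$.
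\item[(F3)] For $x\in M\otimes\C[G]$ we have $\|x_e\|_p\le\|x\|_p$, since $x\mapsto x_e\otimes1$ is a trace-preserving conditional expectation.
\end{enumerate}

\subsection{A Taylor formula}
Let $\NN$ be a von Neumann algebra with a finite normal faithful trace $\Tr$. For self-adjoint $W\in\NN$, the left and right multiplications $L_W$ and $R_W$ are commuting self-adjoint operators on $L^2(\NN)$.

\begin{lemma}\label{lem:taylor}
Let $X,Y\in\NN$ be self-adjoint, and put $A_{s,t}=sL_{Y+tX}+(1-s)R_{Y+tX}$. For every $f\in C^2(\mathbb R)$,
\[
\Tr f(Y+X)=\Tr f(Y)+\Tr\big(f'(Y)X\big)+\int_0^1\!\!\int_0^1(1-t)\,\langle X,f''(A_{s,t})X\rangle\,ds\,dt.
\]
\end{lemma}

\begin{proof}
Put $W=Y+tX$. For $f(u)=u^n$ we have $\frac{d}{dt}\Tr f(W)=\Tr(f'(W)X)$ and
\[
\frac{d^2}{dt^2}\Tr f(W)=n\sum_{i+j=n-2}\langle X,L_W^iR_W^jX\rangle=\int_0^1\langle X,f''(A_{s,t})X\rangle\,ds.
\]
Taylor's formula in $t$ proves the lemma for polynomials. The general case follows by approximating $f$ by polynomials in $C^2$ on a compact interval containing all the spectra.
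\end{proof}

\section{One finite factor: Hanner's inequality via interpolation}\label{S:hanner}

In this section $G$ has order $k\ge2$. Let $\NN=M_2(M\otimes\C[G])$, with the trace $\Tr V=\tau(V_{11})+\tau(V_{22})$. An element $V\in\NN$ has $4k$ coefficients $V_{ij,g}\in M$. For $0<\theta\le1/2$, put
\[
|V|_\theta=\Big(\sum_{i,j,g}\|V_{ij,g}\|_{1/\theta}^2\Big)^{1/2}.
\]
Note that $|V|_{1/2}$ is the norm of $L^2(\NN)$. For $v\in M\otimes\C[G]$ we write likewise $|v|_\theta=(\sum_g\|v_g\|_{1/\theta}^2)^{1/2}$.

\subsection{Fractional powers}

\begin{lemma}\label{lem:interpolation}
Let $p>2$ and $w\ge0$. Let $A$ be a bounded self-adjoint operator on $L^2(\NN)$ that maps $\NN$ into itself and satisfies
\begin{equation}\label{eq:shift}
|AV|_{\theta+1/p}\le w\,|V|_\theta\quad\text{for all $V\in\NN$ and $0<\theta\le\tfrac12-\tfrac1p$.}
\end{equation}
Then $\langle V,|A|^{p-2}V\rangle\le w^{p-2}\,|V|_{1/p}^2$ for all $V\in\NN$.
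\end{lemma}

\begin{proof}
We first show that, for $0\le\alpha<1$ and $\theta=1/2-\alpha/p$,
\begin{equation}\label{eq:fractional}
\big\||A|^\alpha V\big\|_2\le w^\alpha|V|_\theta.
\end{equation}
This is trivial for $\alpha=0$, so let $\alpha>0$. For $0\le\operatorname{Re}\zeta\le1$, define $V(\zeta)\in\NN$ by replacing each nonzero coefficient $v=u|v|$ of $V$ by
\[
\|v\|_{1/\theta}\;u\,\Big(\frac{|v|}{\|v\|_{1/\theta}}\Big)^{(1/2-\zeta/p)/\theta}.
\]
The real part of the exponent is at least $(1/2-1/p)/\theta>0$. Hence $V(\zeta)$ is bounded and continuous on the strip, and analytic in its interior. Moreover,
\[
V(\alpha)=V,\qquad |V(\zeta)|_{1/2-\operatorname{Re}\zeta/p}=|V|_\theta.
\]
Put $F(\zeta)=|A|^\zeta V(\zeta)$, with $|A|^\zeta=0$ on $\ker A$. By the spectral theorem, this $L^2$-valued function is also bounded, continuous, and analytic in the interior. For real $t$,
\[
\|F(it)\|_2\le|V|_\theta,\qquad\|F(1+it)\|_2=|AV(1+it)|_{1/2}\le w|V|_\theta.
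\]
The three lines theorem gives \eqref{eq:fractional}.

Now write $(p-2)/2=n+\alpha$, with $n\ge0$ an integer and $0\le\alpha<1$. Then $(n+1)/p=1/2-\alpha/p$. Applying \eqref{eq:fractional} once and \eqref{eq:shift} $n$ times, we obtain
\[
\big\||A|^{(p-2)/2}V\big\|_2=\big\||A|^\alpha A^nV\big\|_2\le w^\alpha|A^nV|_{(n+1)/p}\le w^{n+\alpha}|V|_{1/p}.
\]
Squaring proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hanner}}
For $p=2$ both statements are equalities.

{\flushleft Case 1: $p>2$.} Fix $\beta\in[0,a]$ and put
\[
y=\frac\beta a\,x_e\otimes1,\qquad z=x-y,\qquad\delta=\sqrt k\,|z|_{1/p}=\sqrt{k\big((a-\beta)^2+b^2\big)},
\]
with $y=0$ if $a=0$. Let $v\in M\otimes\C[G]$ and $0<\theta\le1/2-1/p$. By the H\"older and Cauchy--Schwarz inequalities, each of the $k$ coefficients $(zv)_g=\sum_hz_hv_{h^{-1}g}$ has norm at most $|z|_{1/p}|v|_\theta$ in $L^{1/(\theta+1/p)}(M)$. Since $y$ has only one coefficient, we get
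\[
|zv|_{\theta+1/p}\le\delta\,|v|_\theta,\qquad|yv|_{\theta+1/p}\le\beta\,|v|_\theta.
\]
The same bounds hold for $z^*$ and $y^*$, and for multiplication on the right.

We apply Lemma~\ref{lem:taylor} with $f(u)=|u|^p$ and
\[
Y=\begin{pmatrix}0&y\\y^*&0\end{pmatrix},\qquad X=\begin{pmatrix}0&z\\z^*&0\end{pmatrix}.
\]
Multiplication by $Y+tX$, on either side, permutes the four entries of a matrix and multiplies each of them by $y+tz$ or its adjoint. So $A_{s,t}$ satisfies \eqref{eq:shift} with $w=\beta+t\delta$. As $|X|_{1/p}^2=2\delta^2/k$, Lemma~\ref{lem:interpolation} gives
\[
\langle X,f''(A_{s,t})X\rangle\le\frac2k\,p(p-1)\,\delta^2(\beta+t\delta)^{p-2}.
\]
Next, $\Tr f(Y+X)=2\|x\|_p^p$ and $\Tr f(Y)=2\beta^p$. The entries of $f'(Y)$ lie in $M\otimes1$, so only the coefficient $z_e$ contributes to the linear term. It is a nonnegative multiple of $x_e$ of norm $a-\beta$, and hence $\Tr(f'(Y)X)=2p\beta^{p-1}(a-\beta)$. Integrating in $s$ and $t$, we arrive at
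\begin{equation}\label{eq:beta}
\|x\|_p^p\le\beta^p+p\beta^{p-1}(a-\beta)+\frac1k\Big[(\beta+\delta)^p-\beta^p-p\beta^{p-1}\delta\Big].
\end{equation}

The choice $\beta=0$ gives \eqref{eq:hanner2}. If $b\le\sqrt{k-1}\,a$, we may choose $\beta=a-b/\sqrt{k-1}$. Then $\delta=k(a-\beta)$ and $\beta+\delta=a+\sqrt{k-1}\,b$. The two terms containing $\beta^{p-1}$ cancel, and the right-hand side of \eqref{eq:beta} equals $\|a+b\xi_k\|_p^p$.

{\flushleft Case 2: $p<2$.} Let $c,d\ge0$. By (F1), there is $z\in M\otimes\C[G]$ with
\[
\|z_e\|_{p^*}=c,\qquad\sum_{g\ne e}\|z_g\|_{p^*}^2=d^2,\qquad\tau(z^*x)=ac+bd.
\]
For $(c,d)=(a,b)$, Case 1 gives $a^2+b^2\le\|x\|_p\,k^{1/2-1/p^*}\sqrt{a^2+b^2}$. This is the reverse of \eqref{eq:hanner2}.

If $b\le\sqrt{k-1}\,a$, then $F=a+b\xi_k$ is nonnegative. Write $F^{p-1}=c+d\xi_k$, so that $0\le d\le\sqrt{k-1}\,c$. By Case 1,
\[
\|F\|_p^p=ac+bd\le\|x\|_p\|z\|_{p^*}\le\|x\|_p\|F^{p-1}\|_{p^*}=\|x\|_p\|F\|_p^{p-1}.
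\]
This is the reverse of \eqref{eq:hanner}. \qed

\subsection{Admissibility of the discrete length}

\begin{proposition}\label{prop:finite}
Let $1<p\le2\le q<\infty$ with $p<q$, and let $0<r\le\sigma_{p,q}(1/k)$. If $\ell$ is the discrete length on a group $G$ of order $k$, then $r^\ell$ is $(p,q)$-admissible.
\end{proposition}

\begin{proof}
Let $(a,b)$ be the pair that Theorem~\ref{thm:hanner} attaches to $x$ at the exponent $p$, and $(a',b')$ the pair attached to $y$ at the exponent $q^*$. Both exponents are at most $2$. Let $\psi,\psi'\in[0,\pi/2]$ be the polar angles of these points, and put $\psi_0=\arctan\sqrt{k-1}$. Replacing the angles by $\min\{\psi,\psi_0\}$ and $\min\{\psi',\psi_0\}$, and keeping the Euclidean lengths, gives new points $(\tilde a,\tilde b)$ and $(\tilde a',\tilde b')$.

On the ray of angle $\psi_0$, the right-hand sides of \eqref{eq:hanner} and \eqref{eq:hanner2} coincide. So in all cases Theorem~\ref{thm:hanner} yields
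\[
\|\tilde a+\tilde b\xi_k\|_p\le\|x\|_p,\qquad\|\tilde a'+\tilde b'\xi_k\|_{q^*}\le\|y\|_{q^*}.
\]
The replacement increases neither $|\psi-\psi'|$ nor $\psi+\psi'$. It therefore does not decrease
\[
\cos\psi\cos\psi'+r\sin\psi\sin\psi'=\tfrac{1+r}2\cos(\psi-\psi')+\tfrac{1-r}2\cos(\psi+\psi').
\]
Using the Cauchy--Schwarz inequality, H\"older's inequality and \eqref{eq:sigma}, we conclude that
\begin{equation}\label{eq:chain}
\begin{aligned}
\sum_gr^{\ell(g)}\|x_g\|_p\|y_g\|_{q^*}&\le aa'+rbb'\le\E\big[(\tilde a+r\tilde b\xi_k)(\tilde a'+\tilde b'\xi_k)\big]\\
&\le\|\tilde a+r\tilde b\xi_k\|_q\,\|\tilde a'+\tilde b'\xi_k\|_{q^*}\\
&\le\|\tilde a+\tilde b\xi_k\|_p\,\|\tilde a'+\tilde b'\xi_k\|_{q^*}\le\|x\|_p\|y\|_{q^*}.
\end{aligned}
\end{equation}
This is \eqref{eq:admissible}.
\end{proof}

\section{Reduction from $\Gamma$ to its vertex groups}\label{S:tensor}

\subsection{Splitting off a vertex}
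Fix $v\in V$. Let $\pi_v:\Gamma\to G_v$ be the retraction that kills the other vertex groups. Let $V_0$ be the set of neighbours of $v$, and put $V_1=V\setminus(V_0\cup\{v\})$. Form a new graph with vertex set $V_0\sqcup(V_1\times G_v)$ and the following edges:
\begin{itemize}
\item the edges of $\mathcal G$ inside $V_0$;
\item an edge from $w\in V_0$ to $(w',g)$, for every $g$, if $w$ and $w'$ are adjacent in $\mathcal G$;
\item an edge from $(w,g)$ to $(w',g)$, for every $g$, if $w$ and $w'$ are adjacent in $\mathcal G$.
\end{itemize}
Attach a copy of $(G_w,\ell_w)$ to each vertex $w$ or $(w,g)$, and let $\Gamma_v$ be the resulting graph product.

A {\it word} is a finite sequence of letters, each of which is an element of a specified vertex group. The description of the kernel below is standard (see, e.g., \cite{Kim12}). We include the proof because we need to follow the letters.

\begin{lemma}\label{lem:split}
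The group $\Gamma_v$ is isomorphic to $\ker\pi_v$. A letter $a$ at $w\in V_0$ corresponds to $a\in\Gamma$, and a letter $a$ at $(w,g)$ corresponds to $gag^{-1}$.

Let a word represent $\gamma\in\Gamma$. Delete its letters at $v$, and move each letter at a vertex $w\in V_1$ to $(w,h)$, where $h$ is the product of the preceding letters at $v$. The new word represents $\gamma\,\pi_v(\gamma)^{-1}\in\Gamma_v$.
\end{lemma}

\begin{proof}
The group $G_v$ acts on the new graph by $h\cdot(w,g)=(w,hg)$, fixing $V_0$. Hence it acts on $\Gamma_v$. Send the letters of $\Gamma_v$ to $\Gamma$ as in the statement, and send $G_v$ to itself. Since $G_v$ commutes with $G_w$ for $w\in V_0$, this respects all defining relations and gives a homomorphism $\Gamma_v\rtimes G_v\to\Gamma$.

In the other direction, send $G_w$ to its copy at $(w,e)$ for $w\in V_1$, and send the other vertex groups to themselves. This respects the relations of $\Gamma$. The two homomorphisms are mutually inverse on generators, and they identify $\pi_v$ with the projection onto $G_v$. The last assertion follows by moving the letters at $v$ to the right end of the word.
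\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}}
Define the weight of a word $\mathbf w=(a_1,\dots,a_n)$, with $a_j\in G_{v_j}$, as $\varphi(\mathbf w)=\prod_jr^{\ell_{v_j}(a_j)}$. Let $F\subset\Gamma$ be finite, and choose any word $\mathbf w_\gamma$ representing each $\gamma\in F$. We claim that
\begin{equation}\label{eq:words}
\sum_{\gamma\in F}\varphi(\mathbf w_\gamma)\|x_\gamma\|_p\|y_\gamma\|_{q^*}\le\|x\|_p\|y\|_{q^*}\quad\text{for all }x,y\in M\otimes\C[\Gamma].
\end{equation}
By \eqref{eq:length}, the theorem follows on taking for $F$ the support of $x$ and passing to the supremum over the words.

We prove \eqref{eq:words} by induction on the total number $N$ of letters in the words $\mathbf w_\gamma$, simultaneously for all graph products satisfying the hypothesis of the theorem. If $N=0$, then $F\subset\{e\}$, and (F3) applies.

Let $N>0$, and let $v$ be the vertex of one of the letters. For $g\in G_v$, put
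\[
x^{(g)}=\sum_{\pi_v(\gamma)=g}x_\gamma\otimes u_{\gamma g^{-1}}\in M\otimes\C[\Gamma_v],
\]
and define $y^{(g)}$ in the same way. For $\gamma\in F$ with $\pi_v(\gamma)=g$, let $\mathbf w'_\gamma$ be the word for $\gamma g^{-1}$ given by Lemma~\ref{lem:split}. The deleted letters have product $g$, so the subadditivity of $\ell_v$ gives
\[
\varphi(\mathbf w_\gamma)\le r^{\ell_v(g)}\varphi(\mathbf w'_\gamma).
\]
The words $\mathbf w'_\gamma$ have fewer than $N$ letters in total, and $\Gamma_v$ satisfies the hypothesis of the theorem. Applying the induction hypothesis for each $g$ separately, we obtain
\begin{equation}\label{eq:step}
\sum_{\gamma\in F}\varphi(\mathbf w_\gamma)\|x_\gamma\|_p\|y_\gamma\|_{q^*}\le\sum_{g\in G_v}r^{\ell_v(g)}\|x^{(g)}\|_p\|y^{(g)}\|_{q^*}.
\end{equation}

Now consider the trace-preserving $*$-homomorphism
\[
J:M\otimes\C[\Gamma]\longrightarrow(M\mathbin{\overline\otimes}\LL\Gamma)\otimes\C[G_v],\qquad J(m\otimes u_\gamma)=m\otimes u_\gamma\otimes u_{\pi_v(\gamma)}.
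\]
The coefficient of $Jx$ at $g$ is $x^{(g)}(1\otimes u_g)$, whose norm is $\|x^{(g)}\|_p$. The same holds for $y$. Since $r^{\ell_v}$ is admissible, the right-hand side of \eqref{eq:step} is at most $\|Jx\|_p\|Jy\|_{q^*}$. By (F2) this equals $\|x\|_p\|y\|_{q^*}$, which completes the induction. \qed

\section{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:even}}\label{S:main}

Applying $\pi_v$ to a word shows that the length \eqref{eq:length} restricts to $\ell_v$ on $G_v$. By (F2), for all $1<p<q<\infty$,
\begin{equation}\label{eq:upper}
r_{p,q}(\Gamma,\ell)\le\inf_vr_{p,q}(G_v,\ell_v).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}
Let $0<r\le\inf_v\sigma_{p,q}(1/|G_v|)$. By Proposition~\ref{prop:finite} and Theorem~\ref{thm:tensor}, the function $r^{|\gamma|}$ is admissible. Hence every multiplier with $|m(\gamma)|\le r^{|\gamma|}$, including $T_r$, is a contraction from $L^p$ to $L^q$.

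Conversely, let $k=|G_v|$. The element $P=k^{-1}\sum_{g\in G_v}u_g$ is a projection of trace $1/k$. So $P-1/k$ has the law of $X_{1/k}$, and $T_r(P-1/k)=r(P-1/k)$. Testing on $1+\rho(P-1/k)$ gives $r_{p,q}(\Gamma)\le\sigma_{p,q}(1/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:even}}
In view of \eqref{eq:upper} and Theorem~\ref{thm:tensor}, it suffices to prove the next proposition. Its proof uses the Hardy--Littlewood majorant argument.

\begin{proposition}\label{prop:even}
Let $p^*$ and $q$ be even integers, and let $G$ be a discrete group with a length $\ell$. If $\|T_rx\|_q\le\|x\|_p$ for all $x\in\C[G]$, then $r^\ell$ is $(p,q)$-admissible.
\end{proposition}

\begin{proof}
Let $Q$ be an even integer and $z\in M\otimes\C[G]$. Expand $\tau((z^*z)^{Q/2})$ and apply H\"older's inequality to each term. This gives $\|z\|_Q\le\|\sum_g\|z_g\|_Q\,u_g\|_Q$. Choosing the coefficients $z_g$ by (F1), we deduce that
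\begin{equation}\label{eq:majorant}
\sum_gc_g\|x_g\|_{Q^*}\le\|x\|_{Q^*}\Big\|\sum_gc_gu_g\Big\|_Q
\end{equation}
for all $x\in M\otimes\C[G]$ and all finitely supported families $c_g\ge0$.

Given $x$, put $F=\sum_gr^{\ell(g)}\|x_g\|_p\,u_g$ and $H=F(F^*F)^{q/2-1}$. Then $H\in\C[G]$ has nonnegative coefficients $H_g$, and $\|H\|_{q^*}=\|F\|_q^{q-1}$. By duality, $T_r$ is also a contraction from $L^{q^*}$ to $L^{p^*}$. Hence \eqref{eq:majorant} with $Q=p^*$ gives
\[
\|F\|_q^q=\tau(H^*F)=\sum_gr^{\ell(g)}H_g\|x_g\|_p\le\|x\|_p\|T_rH\|_{p^*}\le\|x\|_p\|F\|_q^{q-1}.
\]
So $\|F\|_q\le\|x\|_p$. Finally, \eqref{eq:majorant} with $Q=q$ bounds the left-hand side of \eqref{eq:admissible} by $\|y\|_{q^*}\|F\|_q$.
\end{proof}

\subsection{Proofs of the corollaries}
Corollary~\ref{cor:modular} follows from Theorem~\ref{thm:finite} and \eqref{eq:Z3}. The formula for $p=2$ is the value of $r_{2,q}(\Z_3)$ from \cite{Wol07}; see also \cite[Corollary 1.4]{CFHQW}.

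\begin{proof}[Proof of Corollary~\ref{cor:algebras}]
(1) The Hecke algebra is generated by self-adjoint elements $h_{s_v}$ that commute when the $s_v$ do and satisfy $(h_{s_v}-t_v)(h_{s_v}+1)=0$. Let $\Gamma$ be the graph product of the groups $G_v=\Z_{t_v+1}$ over the commutation graph of $W$. Then $h_{s_v}\mapsto\sum_{g\in G_v\setminus\{e\}}u_g$ defines a $*$-homomorphism into $\C[\Gamma]$.

If $s_{v_1}\cdots s_{v_n}$ is reduced, then every product $a_1\cdots a_n$ with $a_j\in G_{v_j}\setminus\{e\}$ has length $n$, by the normal form theorem \cite{Gre90}. So the homomorphism preserves the trace and intertwines the two semigroups. Sufficiency follows from Theorem~\ref{thm:finite} and (F2). Necessity follows because the image contains the projections $P$ used in the proof of that theorem.

(2) The map $z^a\mapsto z^a\otimes u_a$ is a trace-preserving $*$-homomorphism into $M\otimes\C[\Z_k^n]$, and $\|z^a\|_p=1$ for every $p$. Sufficiency follows from \eqref{eq:admissible} on $\Z_k^n$, (F2) and duality. For necessity, use the projection $k^{-1}\sum_{j=0}^{k-1}z_1^j$.
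\end{proof}

\section{Critical extremizers: proof of Theorem~\ref{thm:extremizers}}\label{S:extremizers}

Fix $p$ and $q$ as in the theorem, and put $r=r_{p,q}(\Z_3)$. In this section $\Gamma$ may be any graph product of copies of $\Z_2$ and $\Z_3$ over a finite graph. This class is stable under passing to $\Gamma_v$. We call $x\in L^p(\LL\Gamma)\setminus\{0\}$ {\it extremal} if $\|T_rx\|_q=\|x\|_p$. Its Fourier coefficients are $x_\gamma=\tau(u_\gamma^*x)$.

\subsection{A single vertex}
Let $\chi$ be a nontrivial character of $\Z_3$, so that $\chi+\overline\chi$ has the law of $\sqrt2\,\xi_3$. The following lemma is essentially contained in \cite{CFHQW}.

\begin{lemma}\label{lem:single}
The extremal functions on $\Z_2$ are constant. The nonconstant extremal functions on $\Z_3$ are the nonzero multiples of $1+\rho_0(\omega\chi+\overline{\omega\chi})$ with $\omega^3=1$.
\end{lemma}

\begin{proof}
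On $\Z_2$, the norm $\|T_rf\|_q$ is strictly increasing in $r$ for nonconstant $f$, and $r<\sigma_{p,q}(1/2)$.

On $\Z_3$, the kernel of $T_r$ is strictly positive. So an extremal $f$ is a multiple of $|f|$, and we may assume $f=1+w\chi+\overline{w\chi}\ge0$ with $w\ne0$. After conjugating $w$ or multiplying it by a cube root of unity, we have $0\le\arg w\le\pi/3$. By \cite[Lemma 3.7]{CFHQW}, on this range the $L^m$-norm of such a nonnegative function is strictly increasing in $\arg w$ for $1<m<2$, and strictly decreasing for $m>2$. For $m=2$ it is constant. Since $(p,q)\ne(2,2)$, extremality forces $w\in(0,1]$.

If $w=1$, then $f$ has a zero. Adding $\varepsilon$ there changes $\|f\|_p$ by $O(\varepsilon^p)$ and increases $\|T_rf\|_q$ to first order, which is impossible. Hence $w$ is an interior zero and minimum of $\|f\|_p-\|T_rf\|_q$. By \cite[\S4.2]{CFHQW}, the pair $\big(\frac{1-w}{1+2w},\frac{1-rw}{1+2rw}\big)$ then solves \eqref{eq:system}, so $w=\rho_0$. The converse is part of \cite[Theorem 1.2]{CFHQW}.
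\end{proof}

We put $\kappa=\|1+\rho_0(\chi+\overline\chi)\|_p>1$.

\subsection{Equality in the splitting step}
Given a vertex $v$, write $x=\sum_{g\in G_v}x^{(g)}u_g$ with $x^{(g)}\in L^p(\LL\Gamma_v)$.

\begin{lemma}\label{lem:equality}
Let $x$ be extremal on $\Gamma$, and let $v$ be a vertex.
\begin{enumerate}
\item Every nonzero $x^{(g)}$ is extremal on $\Gamma_v$.
\item If $x_\gamma\ne0$, then a shortest word for $\gamma$ has at most one letter at $v$.
\item Either $x=x^{(e)}$, or else $G_v=\Z_3$ and
\[
\|x\|_p=\kappa\|x^{(e)}\|_p,\qquad\sum_{g\ne e}\|x^{(g)}\|_p^2=2\rho_0^2\,\|x^{(e)}\|_p^2.
\]
In both cases $x^{(e)}$ is extremal on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|\cdot|'$ be the word length of $\Gamma_v$. For $g\in G_v$, let $S_g$ be the multiplier on $\Gamma_v$ with symbol $m_g(n)=r^{|ng|-|g|}$. Then $T_rx=\sum_gr^{|g|}(S_gx^{(g)})u_g$. If a shortest word for $ng$ has $j$ letters at $v$, Lemma~\ref{lem:split} gives
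\begin{equation}\label{eq:letters}
|n|'\le|ng|-j\le|ng|-|g|.
\end{equation}
Hence $m_g(n)\le r^{|n|'}$, and $S_g$ is a contraction from $L^p$ to $L^q$ by Theorem~\ref{thm:finite}.

Choose $y$ with $\|y\|_{q^*}=1$ and $\tau(y^*T_rx)=\|x\|_p$. Then
\begin{equation}\label{eq:equality}
\|x\|_p\le\sum_gr^{|g|}\|S_gx^{(g)}\|_q\|y^{(g)}\|_{q^*}\le\sum_gr^{|g|}\|x^{(g)}\|_p\|y^{(g)}\|_{q^*}.
\end{equation}
The map $J$ of Section~\ref{S:tensor} and the chain \eqref{eq:chain} extend by continuity to $L^p$ and $L^{q^*}$. Applied to $Jx$ and $Jy$, the chain bounds the last sum by $\|x\|_p$. So every inequality in \eqref{eq:equality} and \eqref{eq:chain} is an equality. Here $k=|G_v|$, $a=\|x^{(e)}\|_p$ and $b^2=\sum_{g\ne e}\|x^{(g)}\|_p^2$.

In particular, $\tilde a+\tilde b\xi_k$ is extremal on $\Z_k$ and has norm $\|x\|_p$. By Lemma~\ref{lem:single}, either $\tilde b=0$, or $k=3$ and $\tilde b=\sqrt2\rho_0\tilde a$. In both cases the polar angle is smaller than $\psi_0$, so $(\tilde a,\tilde b)=(a,b)$. This proves the alternative in (3), and shows that $x^{(e)}\ne0$.

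Equality in H\"older's inequality makes $\tilde a'+\tilde b'\xi_k$ a positive multiple of $(a+rb\xi_k)^{q-1}$, which is strictly positive. Hence $(\tilde a',\tilde b')=(a',b')$ and $a'>0$, and $b'>0$ if $b>0$. Together with equality in the Cauchy--Schwarz inequality, this shows that $y^{(g)}\ne0$ whenever $x^{(g)}\ne0$. By \eqref{eq:equality},
\[
\|S_gx^{(g)}\|_q=\|x^{(g)}\|_p\quad\text{for all }g\in G_v.
\]
For $g=e$, this says that $x^{(e)}$ is extremal on $\Gamma$.

Suppose that $x_{ng}\ne0$ and $m_g(n)<r^{|n|'}$. Changing $m_g(n)$ by $\pm\varepsilon$, with $\varepsilon$ small, gives two multipliers that are still contractions, by Theorem~\ref{thm:finite}. They send $x^{(g)}$ to distinct points with midpoint $S_gx^{(g)}$. This contradicts the strict convexity of $L^q$. So equality holds throughout \eqref{eq:letters} whenever $x_{ng}\ne0$. It follows that $j=|g|\le1$, and that $S_g$ acts on $x^{(g)}$ as the operator $T_r$ of $\Gamma_v$. This proves (2) and (1).
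\end{proof}

\subsection{Completion of the proof}
Let $x$ be extremal. By Lemma~\ref{lem:equality}(2), it has finite support. Say that $v$ {\it occurs} in $x$ if $x\ne x^{(e)}$ for the splitting at $v$, and let $N(x)$ be the number of such vertices. By {\it deleting} $v$ we mean replacing $x$ by $x^{(e)}$. This removes exactly the terms whose shortest words contain a letter at $v$. It preserves extremality and self-adjointness.

Deleting all vertices shows that $x_e\ne0$. Apply this fact on $\Gamma_v$ to a nonzero $x^{(g)}$, whose constant coefficient is $x_g$. We find that $v$ occurs in $x$ if and only if $x_g\ne0$ for some $g\in G_v\setminus\{e\}$. This condition is unaffected by the deletion of other vertices. Deleting the vertices one at a time, Lemma~\ref{lem:equality}(3) therefore gives
\begin{equation}\label{eq:count}
\|x\|_p=\kappa^{N(x)}|x_e|.
\end{equation}
Deleting all vertices but one and using Lemma~\ref{lem:single}, we also obtain
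\begin{equation}\label{eq:amplitude}
v\text{ occurs in }x\ \Longrightarrow\ G_v=\Z_3\text{ and }|x_g|=\rho_0|x_e|\text{ for both }g\in G_v\setminus\{e\}.
\end{equation}

Now let $x$ be self-adjoint. Suppose that two distinct nonadjacent vertices $v$ and $w$ occur in $x$, and delete all the others. Below, $g$ ranges over $G_v\setminus\{e\}$ and $h$ over $G_w\setminus\{e\}$. The support of $x$ consists of elements of the forms $e$, $g$, $h$, $gh$ and $hg$.

Split at $v$. The nonconstant coefficients of $x^{(g)}$ are the $x_{gh}$, at the vertex $(w,g)$, and the $x_{hg}$, at the vertex $(w,e)$. By \eqref{eq:amplitude} applied to $x^{(g)}$, whether $x_{gh}$ vanishes does not depend on $h$. Splitting at $w$ shows in the same way that it does not depend on $g$. Since $x_{hg}=\overline{x_{g^{-1}h^{-1}}}$, the eight coefficients $x_{gh}$, $x_{hg}$ are either all zero or all nonzero.

For the splitting at $v$, the number $N(x^{(g)})$ thus takes the same value $N_0\in\{0,2\}$ for both $g$. On the other hand, only $w$ occurs in $x^{(e)}$. By \eqref{eq:count}, \eqref{eq:amplitude} and Lemma~\ref{lem:equality}(3),
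\[
2\rho_0^2\kappa^{2N_0}|x_e|^2=\sum_{g\ne e}\|x^{(g)}\|_p^2=2\rho_0^2\|x^{(e)}\|_p^2=2\rho_0^2\kappa^2|x_e|^2.
\]
So $N_0=1$, a contradiction.

The vertices occurring in a self-adjoint extremal $x$ therefore form a clique $C$, and $x$ is supported on the subgroup $\Z_3^C$. There the word length counts the nonzero coordinates. We may view $x$ as a function on the dual group, where $T_r$ is a tensor power with a strictly positive kernel. So $x$ is a multiple of a nonnegative function $f$.

If $|C|\ge2$, write $T_r=T'\otimes T''$, where $T'$ acts on the first variable $\eta'$ and $T''$ on the remaining variables $\eta''$. Then
\[
\|T_rf\|_q\le\big\|\,\|T''f\|_{L^p(\eta')}\big\|_{L^q(\eta'')}\le\big\|\,\|T''f\|_{L^q(\eta'')}\big\|_{L^p(\eta')}\le\|f\|_p.
\]
The middle step is Minkowski's inequality in $L^{q/p}$, with $q/p>1$. Equality forces the functions $(T''f)(\eta',\cdot)$ to be proportional. As $T''$ is invertible, $f$ is a tensor product of two functions, and both must be extremal. Induction on $|C|$ and Lemma~\ref{lem:single} give the form stated in the theorem. Conversely, every such product is extremal, because both norms are multiplicative on tensor products. \qed

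\end{document}
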